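\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{mytheo}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myrema}{Remark}
\newtheorem{mylemma}{Lemma}
\newtheorem{myassump}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\,\mathsf{d}}

\begin{document}

\title{Sharp Risk Bounds for Continuous Mixture Policies in Convex Chance Constrained Programs in Probability Measure Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A program in probability measure space with one joint chance constraint, continuous data and a compact decision set has an optimal measure with two atoms. A control policy must solve such a program for every initial state, and the components of a parametrized mixture policy move continuously with that state. We determine what this requirement costs for strictly feasible programs that are convex in the decision. Let the state have dimension $d$, and let the allowed violation probability $\alpha$ satisfy $d\alpha\le1$. For every $2\le L\le d+1$, the worst-case violation probability that a continuous $L$-component policy must accept, in order to keep its cost near the optimum at every state, is
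\[
(d\alpha/L)^{1-1/L}
\]
up to absolute constants. This holds for point masses and for Gaussian components conditioned on the decision set. For point masses and fixed $L$, we also find the exact constant as $d\to\infty$ and $d\alpha\to0$. In particular, two components give $(2+o(1))\sqrt{d\alpha}$. The upper bounds come from an explicit rule for merging local solutions, and the lower bounds are topological.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\X\subset\mathbb{R}^n$ be a compact convex set of decisions with nonempty interior, and let $M(\X)$ be the set of Borel probability measures on $\X$. Let $\Z$ be a compact metric space of initial states with covering dimension at most $d$. This means that every finite open cover of $\Z$ has a finite open refinement in which no point belongs to more than $d+1$ sets. Every compact subset of $\mathbb{R}^d$ has this property \cite{Engelking}.

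In state $z$, a random vector $\delta$ has law $\mathbb{P}_z$. Given a measurable vector-valued function $h$, the \emph{risk} of a decision $x$ is
\[
V(z,x):=1-\mathbb{P}_z\{h(z,x,\delta)\le0\}.
\]
For a cost $J:\Z\times\X\to\mathbb{R}$ and a level $\alpha\in(0,1)$, the chance-constrained linear program in probability measure space at $z$ is
\begin{equation}\tag{$P_\alpha(z)$}
\begin{split}
&\min_{\mu\in M(\X)}\ \int_\X J(z,x)\dd\mu\\
&\ \mathsf{s.t.}\quad \int_\X V(z,x)\dd\mu\le\alpha .
\end{split}
\end{equation}
We call the two integrals the cost and the risk of $\mu$, and we denote the optimal value by $v(z)$. An \emph{instance} is a choice of $n,\X,\Z,\mathbb{P}_z,h,J$ that satisfies the following assumption.

\begin{myassump}
\label{assump:main}
\begin{itemize}
\item[a.] $J$ and $V$ are continuous on $\Z\times\X$;
\item[b.] $J(z,\cdot)$ is convex on $\X$, and each component of $h(z,\cdot,\delta)$ is a finite convex function on $\mathbb{R}^n$;
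\item[c.] for each $z\in\Z$, some $x\in\X$ satisfies $V(z,x)<\alpha$.
\end{itemize}
\end{myassump}

The function $V(z,\cdot)$ need not be convex, so randomization can lower the cost. What convexity of $h$ provides is the union bound
\begin{equation}
\label{eq:union}
V(z,x)\le\sum_{j=1}^qV(z,a_j)\qquad\text{for }x\in\mathsf{conv}\{a_1,\dots,a_q\}.
\end{equation}

\subsection{Motivation}

Shen and Ito \cite{ShenIto} studied $P_\alpha(z)$ in order to obtain open-loop stochastic policies, that is, maps from initial states to measures on control sequences. For one fixed state, they approximated the measure by weights on sampled decisions, or by a mixture of $L$ Gaussians. Their convergence theorems let the number of samples or Gaussians tend to infinity, and they left open how to obtain a good set of decisions that is also small.

For one fixed state, two decisions suffice. This suggests training a network that receives the state and returns two decisions and a probability. Such a network has continuous outputs, while the two optimal decisions may jump as the state moves. It is therefore natural to ask how well a continuous policy with few components can solve the whole family of programs.

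A loss can occur even for convex programs with a scalar state. Consider a safe option with reward and risk $0$, a moderate option with reward and risk $\sqrt\alpha$, and a bold option with reward and risk $1$. Mixing the safe option with either of the other two earns $\alpha$ at risk $\alpha$. Suppose that only the moderate option pays at one end of the state interval, and only the bold one at the other end. A policy with two components must then, at some state, blend two options inside one component. A blend can carry the risk of the bolder option while earning the reward of the milder one. Either choice of blend raises the total risk to about $\sqrt\alpha$. Section~\ref{sec:numerical} makes this example precise.

\subsection{Related Works}

Mixed strategies for constrained stochastic control, and the sufficiency of two pure strategies under one constraint, appear in \cite{Ono,Schmid}. Mixtures over a finite library of control sequences are used in \cite{Thorpe}. The flipping-based policies of Shen, Jiang, Wachi, Hashimoto and Gros \cite{Flip} choose between two state-dependent actions. That work proposes to represent them by a neural network or a two-component Gaussian mixture, assuming that a universal approximator exists. These support bounds concern one problem or one state at a time. Approximation of deterministic solution maps by piecewise linear policies is studied in \cite{Bae}.

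The idea that topology forces a continuous algorithm to use several branches goes back to Smale \cite{Smale}, and in motion planning to Farber \cite{Farber}. Knudsen and Weinberger \cite{KW} study continuous randomized planners with few atoms. These works count the branches needed to solve a problem exactly. We ask how much risk must be accepted when there are too few branches, and we know of no earlier sharp answer for chance constraints.

Our tools are partitions of unity, grouping by geometric scales, and the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}. Bounds of the type \eqref{eq:union} are familiar from the scenario approach; see, for example, \cite{Grammatico}.

\subsection{Overview of Proposed Method and Contributions}

Under Assumption~\ref{assump:main}, we determine the worst-case risk of near-optimal continuous $L$-component policies. The answer is sharp up to absolute constants simultaneously in $d$, $L$ and $\alpha$, for $2\le L\le d+1$ and $d\alpha\le1$. For point masses and fixed $L$, it is asymptotically exact as $d\to\infty$ and $d\alpha\to0$.

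The method solves the program at finitely many states and merges the resulting atoms into $L$ components. Each atom is placed on a line, at the logarithm of its risk plus a continuous version of its rank among the atoms in use. Cutting this line into $L$ fixed windows controls both the number of merged atoms and the spread of their risks. The lower bounds use the KKM lemma to find a state at which many options must be represented at once. To obtain the exact constant, we let one coordinate of the state play the role of the Lagrange multiplier.

Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:numerical} works through the scalar example, and Section~\ref{sec:conclusions} lists the remaining questions.

\section{Main Results}
\label{sec:main}

\subsection{Continuous Mixture Policies}

\begin{mydef}
An \emph{$L$-point policy} assigns to $z$ the measure with weights $w_1(z),\dots,w_L(z)$ at points $x_1(z),\dots,x_L(z)\in\X$, where all weights and points are continuous in $z$. An \emph{$L$-Gaussian policy} uses, in place of the points, Gaussian laws conditioned on $\X$, whose location vectors and positive definite covariance matrices are continuous in $z$.

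A policy is \emph{$\varepsilon$-optimal} if its cost is at most $v(z)+\varepsilon$ at every state. Its \emph{risk} is the maximum of its risk over all states.
\end{mydef}

The quantity of interest is
\[
\rho_L(d,\alpha):=\sup_{\text{instances}}\ \sup_{\varepsilon>0}\ \inf\{\text{risk of an $\varepsilon$-optimal $L$-point policy}\}.
\]
Define $\hat\rho_L(d,\alpha)$ in the same way with $L$-Gaussian policies. Neither the decision dimension $n$ nor the Lipschitz constant of the policy is restricted.

\begin{mytheo}
\label{theo:order}
Let $2\le L\le d+1$ and $d\alpha\le1$. Then
\[
\frac1{96}\Big(\frac{d\alpha}{L}\Big)^{1-1/L}\le\rho_L(d,\alpha)\le8\Big(\frac{d\alpha}{L}\Big)^{1-1/L}.
\]
Moreover, $\rho_L(d,\alpha)/e\le\hat\rho_L(d,\alpha)\le\rho_L(d,\alpha)$.
\end{mytheo}

To state the exact constant, put
\[
R(t):=L\Big(\frac{t\alpha}{(L-1)^2}\Big)^{1-1/L}.
\]

\begin{mytheo}
\label{theo:constant}
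Fix $L\ge2$. As $d\alpha\to0$, uniformly over $d\ge L$,
\[
(1-o(1))\,R(d-L+1)\le\rho_L(d,\alpha)\le(1+o(1))\,R(d+L-1).
\]
If also $d\to\infty$, then $\rho_L(d,\alpha)=(1+o(1))R(d)$. In particular, $\rho_2(d,\alpha)=(2+o(1))\sqrt{d\alpha}$ in this limit.
\end{mytheo}

Both theorems follow from the results of the next two subsections; see Section~\ref{sec:proof_main}.

\subsection{Approximation by Merging Local Solutions}

\begin{mytheo}
\label{theo:upper}
Suppose that Assumption~\ref{assump:main} holds and $L\ge2$. For all $\varepsilon,\eta>0$, there is an $\varepsilon$-optimal $L$-point policy with risk at most
\[
\min\{R(2d+L),\ R(d+L-1)+(d+1)\alpha\}+\eta .
\]
\end{mytheo}

The proof, in Section~\ref{sec:proof_upper}, gives formulas for the policy. Since the bound does not involve $n$, it does not grow with the control horizon.

\subsection{Lower Bounds}

The lower bounds hold for a larger class than continuous policies.

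\begin{mydef}
A \emph{list of length $L$} is a closed set $\Gamma\subset\Z\times\X$ such that each section $\Gamma(z):=\{x:(z,x)\in\Gamma\}$ has between $1$ and $L$ points.
\end{mydef}

The graphs of $L$ continuous maps form a list. No regularity is required of the weights, so the next theorem also covers networks that switch discontinuously among $L$ continuous outputs.

\begin{mytheo}
\label{theo:lower}
\begin{itemize}
\item[a.] Let $2\le L\le d+1$ and $d\alpha\le1$. There is an instance with $v\le-\alpha$ such that every list $\Gamma$ of length $L$ has a state $z$ at which each measure on $\Gamma(z)$ with cost at most $-\alpha/2$ has risk greater than
\[
\tfrac1{96}(d\alpha/L)^{1-1/L}.
\]
In this instance, $\Z$ is a simplex and $J$ is piecewise linear and jointly convex in $(z,x)$. The constraint is $x\le\delta$, where the coordinates of $\delta$ are independent and have continuous densities that do not depend on $z$.
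\item[b.] Fix $L\ge2$ and $\tau\in(0,1/4)$. There is $c>0$ such that, whenever $d\ge L$ and $d\alpha\le c$, some instance has the following property. Every list $\Gamma$ of length $L$ has a state $z$ at which each measure on $\Gamma(z)$ with cost at most $v(z)+\tau\alpha$ has risk greater than
\[
\frac{(1-\tau)(1-2\tau)}{(1+\tau)^2(1+2\tau)}\,R(d-L+1).
\]
\end{itemize}
\end{mytheo}

The proof is in Section~\ref{sec:proof_lower}.

\begin{myrema}
The components need not be labelled. Let $z\mapsto\mu_z$ be any weakly continuous map into the measures with at most $L$ atoms. For $0<\eta<1/L$, the set $\{(z,x):\mu_z(\{x\})\ge\eta\}$ is closed by the portmanteau theorem, and so it is a list. Conditioning $\mu_z$ on this list changes its cost and risk by $O(\eta)$. Hence the bounds on $\rho_L$ in Theorems~\ref{theo:order} and~\ref{theo:constant} remain valid if all such maps are admitted.
\end{myrema}

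\begin{myrema}
For Lipschitz policies, the loss occurs on a set of states of controlled volume. Let $(L-1)\alpha\le1$, and take the instance of Theorem~\ref{theo:lower}a in dimension $L-1$. Identify its simplex with $[0,1]^{L-1}$, and add coordinates on which the data do not depend to obtain $[0,1]^d$. Let the maps $x_i$ be $\Lambda$-Lipschitz with $\Lambda\ge1$.

Each $(L-1)$-dimensional slice contains a state as in the theorem. By uniform continuity of $J$ and $V$, at all states within distance $c_0/\Lambda$ of it, every mixture of cost at most $-3\alpha/4$ has risk greater than $\alpha^{1-1/L}/400$. By Fubini's theorem, this happens on a set of volume at least $c_1\Lambda^{-(L-1)}$. The constants $c_0,c_1>0$ depend on the instance.
\end{myrema}

\section{Proofs of Main Results}
\label{sec:proofs}

Throughout this section, $\ell:=L-1$.

\subsection{Proof of Theorem \ref{theo:upper}}
\label{sec:proof_upper}

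\begin{mylemma}
\label{lemma:local}
For each $z_0\in\Z$ and $\varepsilon>0$, there are an open neighborhood $U$ of $z_0$, points $a,a'\in\X$, a weight $p\in[0,1]$, and numbers $r,r'>0$ with
\[
r\le\alpha,\qquad(1-p)r+pr'\le\alpha,
\]
such that, for every $z\in U$,
\[
V(z,a)\le r,\quad V(z,a')\le r',\quad(1-p)J(z,a)+pJ(z,a')<v(z)+\varepsilon/2 .
\]
\end{mylemma}

\begin{proof}{(Lemma \ref{lemma:local}).}
The set $M(\X)$ is weakly compact, and $J,V$ are uniformly continuous. Thus optimal measures exist. If $z_t\to z$, every weak limit of optimal measures at the states $z_t$ is feasible at $z$, and the costs converge along the corresponding subsequence. Hence $v$ is lower semicontinuous.

Mix an optimal measure at $z_0$ with a small mass at a point given by Assumption~\ref{assump:main}c. The result has cost less than $v(z_0)+\varepsilon/2$ and risk less than $\alpha$. Its cost--risk pair belongs to the convex hull of the compact planar set $\{(J(z_0,x),V(z_0,x)):x\in\X\}$. Move this pair in the direction $(-1,-1)$ until it reaches the boundary of the hull. There it is a convex combination of two points of the set.

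This gives $a,a',p$, which we label so that $V(z_0,a)\le V(z_0,a')$. Take $r,r'$ slightly larger than these two risks. The strict inequalities at $z_0$ persist nearby, by continuity of $J,V$ and lower semicontinuity of $v$. \qed
\end{proof}

\begin{proof}{(Theorem \ref{theo:upper}).}
\emph{Step 1: a continuous mixture with many atoms.}
By Lemma~\ref{lemma:local} and the dimension bound, there is a finite open cover $\{U_u\}$ of $\Z$ in which each set has a local solution and each state belongs to at most $d+1$ sets. Let $\{\psi_u\}$ be a partition of unity with $\mathsf{supp}\,\psi_u\subset U_u$. Choose continuous functions $\chi_u:\Z\to[0,1]$ that equal $1$ on $\mathsf{supp}\,\psi_u$ and vanish outside $U_u$. Then $\sum_u\chi_u\le d+1$.

Index the atoms of all local solutions by $j$. Atom $j$ has location $a_j$, risk bound $r_j$, and weight $p_j$ in the local solution $u(j)$. Put $\pi_j(z):=\psi_{u(j)}(z)p_j$. At every state,
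\begin{equation}
\label{eq:budget}
\sum_j\pi_j=1,\qquad\sum_j\pi_jr_j\le\alpha,\qquad\sum_j\pi_jJ(z,a_j)<v(z)+\varepsilon/2 .
\end{equation}
Whenever $\pi_j(z)>0$, we have $V(z,a_j)\le r_j$ and $\chi_{u(j)}(z)=1$.

We treat two variants together.
\begin{itemize}
\item[(i)] All atoms are \emph{counted}. Put $N:=2d+2$ and $E:=0$.
\item[(ii)] Only the atom $a'$ of each local solution is counted. Put $N:=d+1$ and $E:=(d+1)\alpha$.
\end{itemize}
In both variants, the sum of $\chi_{u(j)}(z)$ over counted atoms is at most $N$. The sum of $r_j$ over uncounted atoms with $\pi_j(z)>0$ is at most $E$. It suffices to obtain risk arbitrarily close to $R(N+L-2)+E$.

\emph{Step 2: assigning atoms to components.}
Define
\[
k:=\frac{N+L-2}{\ell}\ge1,\qquad\sigma:=k\Big(\frac{\ell}{k\alpha}\Big)^{1/L},\qquad A:=\frac{\sigma\alpha}{\ell}.
\]
Then
\begin{equation}
\label{eq:param}
A\sigma^\ell=k^\ell,\qquad A+\sigma\alpha=R(N+L-2).
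\end{equation}
If $k\alpha\ge\ell$, the required bound exceeds $1$, and the single point $\sum_j\pi_j(z)a_j$ suffices by convexity of $J$. We may therefore assume that $\sigma>k$.

Number the counted atoms so that $r_1\le r_2\le\cdots$, and give atom $j$ the position
\begin{equation}
\label{eq:potential}
\phi_j(z):=\log r_j+\frac1k\sum_{l\le j}\chi_{u(l)}(z).
\end{equation}
This position is continuous in $z$. Put
\[
t_1:=1+\log\frac Ak,\qquad\Delta:=1-\frac1k+\log\frac\sigma k>0,\qquad t_i:=t_1+(i-1)\Delta .
\]
For a small $\kappa>0$, let $\theta_1,\dots,\theta_L$ be a continuous partition of unity on $\mathbb{R}$ subordinate to the intervals
\[
(-\infty,t_1+\kappa),\ (t_1,t_2+\kappa),\ \dots,\ (t_{\ell-1},t_\ell+\kappa),\ (t_\ell,\infty).
\]
For $L=2$, only the first and last intervals occur. For a counted atom, set $\pi_{ij}:=\pi_j\theta_i(\phi_j)$. For an uncounted atom, set $\pi_{1j}:=\pi_j$ and $\pi_{ij}:=0$ for $i\ge2$. Define
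\[
w_i:=\sum_j\pi_{ij},\qquad\bar x_i:=\frac1{w_i}\sum_j\pi_{ij}a_j\quad\text{where }w_i>0 .
\]
By Jensen's inequality and \eqref{eq:budget}, this mixture costs less than $v(z)+\varepsilon/2$.

\emph{Step 3: the risk of each component.}
Fix $z$ and a component $i$ with $w_i>0$. Let $j_1<\dots<j_q$ be the counted atoms with $\pi_{ij}>0$. Each of them has $\chi_{u(j)}(z)=1$. We use \eqref{eq:union} and the inequality $qe^{-q/k}\le k/e$.

For $i=1$ and $q\ge1$, we have $\log r_{j_q}+q/k\le\phi_{j_q}<t_1+\kappa$. Hence
\[
V(z,\bar x_1)\le E+qr_{j_q}\le E+\frac ke\,e^{t_1+\kappa}=E+e^\kappa A .
\]
The final bound also holds when $q=0$.

For $1<i<L$, we have
\[
\log\frac{r_{j_q}}{r_{j_1}}+\frac{q-1}{k}\le\phi_{j_q}-\phi_{j_1}<\Delta+\kappa .
\]
Consequently,
\[
V(z,\bar x_i)\le qr_{j_q}\le\frac ke\,e^{1/k+\Delta+\kappa}r_{j_1}=e^\kappa\sigma r_{j_1}.
\]

For $i=L$, the inequality $\phi_{j_1}>t_\ell$ and \eqref{eq:param} give
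\[
r_{j_1}>e^{t_\ell-N/k}=A\sigma^{L-2}k^{-\ell}\exp\Big(\ell-\frac{N+L-2}{k}\Big)=\frac1\sigma .
\]
Thus $V(z,\bar x_L)\le1\le\sigma r_{j_1}$.

Since $r_{j_1}$ is the smallest risk bound in its component, every $i\ge2$ satisfies $w_iV(z,\bar x_i)\le e^\kappa\sigma\sum_j\pi_{ij}r_j$. Summing and using \eqref{eq:budget}, we obtain
\[
\sum_iw_iV(z,\bar x_i)\le E+e^\kappa(A+\sigma\alpha)=E+e^\kappa R(N+L-2).
\]

\emph{Step 4: components of small weight.}
Fix $x^\circ\in\X$ and define
\[
x_i(z):=x^\circ+\frac{\sum_j\pi_{ij}(z)(a_j-x^\circ)}{\max\{w_i(z),\kappa\}} .
\]
This map is continuous, takes values in $\X$, and equals $\bar x_i$ where $w_i\ge\kappa$. Replacing $\bar x_i$ by $x_i$ raises the risk by at most $L\kappa$ and the cost by at most $2L\kappa\max|J|$. A sufficiently small $\kappa$ completes the proof. \qed
\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}
\label{sec:proof_lower}

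We use the KKM lemma \cite{KKM} in the following form. If closed sets $C_j$ cover the simplex $\{z\ge0:\sum_jz_j=1\}$, with one set for each coordinate, and $C_j\subset\{z_j>0\}$ for all $j$, then the sets have a common point.

Both parts use the same family of instances. Let $I$ be a finite set, whose elements we call \emph{types}, and let
\[
\X:=\Big\{x\in\mathbb{R}^I:x\ge0,\ \sum_jx_j\le1\Big\}.
\]
Given continuous functions $b_j:\Z\to(0,1]$ and $c_j:\Z\to[0,\infty)$, define the reward $G$ and the cost $J$ by
\[
u_j(z,x):=\min\{x_j,c_j(z)\},\qquad G(z,x):=\sum_jb_j(z)u_j(z,x),\qquad J:=-G .
\]
The constraint is $x_j\le\delta_j$ for all $j$, where $\delta_j=\xi_j+\zeta_j$. All these summands are independent. The variable $\xi_j$ equals $0$ with probability $b_j(z)$ and $1$ otherwise. The variable $\zeta_j$ has a continuous density supported on $[0,\gamma]$, with $0<\gamma<1$. Then $V$ is continuous and $V(z,0)=0$, so Assumption~\ref{assump:main} holds. Write $b(S):=\sum_{j\in S}b_j(z)$.

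\begin{mylemma}
\label{lemma:instance}
These instances have the following properties.
\begin{itemize}
\item[a.] If $c_j(z)\ge1$ and $b_j(z)\ge\alpha$ for some $j$, then $v(z)\le-\alpha$.
\item[b.] If $u_j(z,x)\ge\gamma$ for all $j\in S$, then
\[
V(z,x)\ge1-\prod_{j\in S}(1-b_j(z))\ge1-e^{-b(S)}.
\]
\item[c.] If $0<\tau<1$ and $\tau G(z,x)\ge\gamma|I|$, then some type satisfies $u_j(z,x)\ge\gamma$ and $b_j(z)\ge(1-\tau)G(z,x)$.
\end{itemize}
\end{mylemma}

\begin{proof}{(Lemma \ref{lemma:instance}).}
In part a, the vertex $e_j$ has reward and risk $b_j$. Use it with probability $\alpha/b_j$, and use $0$ otherwise. In part b, the constraint fails almost surely on the event that $\xi_j=0$ for some $j\in S$.

For part c, the types with $u_j<\gamma$ contribute less than $\gamma|I|\le\tau G$ to $G$. Those with $b_j<(1-\tau)G$ contribute at most $(1-\tau)G$, because $\sum_ju_j\le1$. Some type must lie outside both groups. \qed
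\end{proof}

\begin{proof}{(Theorem \ref{theo:lower}a).}
\emph{Step 1: the instance.}
Put
\[
M:=\Big\lfloor\frac{d+1}{L}\Big\rfloor,\qquad B:=(M\alpha)^{-1/L},\qquad\beta_i:=\alpha B^i\quad(0\le i\le L+1).
\]
We have $d/(2L)\le M\le d$, so $B\ge1$. Also, $M\beta_L=1$. Take $M$ types at each \emph{level} $i=1,\dots,L$, with $b_j=\beta_i$ at level $i$. Let $\Z$ be the simplex with coordinates indexed by $I$; its dimension is $ML-1\le d$. Set $c_j(z):=|I|z_j$ and $\gamma:=\alpha/(8|I|)$. Lemma~\ref{lemma:instance}a gives $v\le-\alpha$. Define
\[
\sigma:=\frac{MB}{48},\qquad\rho:=\sigma\alpha=\frac{(M\alpha)^{1-1/L}}{48}\ge\frac1{96}\Big(\frac{d\alpha}{L}\Big)^{1-1/L}.
\]
Suppose, for a contradiction, that at every state some measure on $\Gamma(z)$ has reward at least $\alpha/2$ and risk at most $\rho$.

\emph{Step 2: a state at which every type is present.}
Call $x\in\Gamma(z)$ \emph{efficient} if
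\[
G(z,x)\ge\frac\alpha4+\frac{V(z,x)}{4\sigma}.
\]
An efficient point exists at each state, by averaging. Say that $x$ \emph{carries} type $j$ if it is efficient, $u_j(z,x)\ge\gamma$, and $b_j\ge G(z,x)/2$. By Lemma~\ref{lemma:instance}c, every efficient point carries a type.

Let $C_j$ be the set of states at which some point of the list carries $j$. It is the projection of a closed subset of the compact set $\Gamma$, so it is closed. It is contained in $\{z_j>0\}$. By the KKM lemma, there is a state $z^*$ at which every type is carried. Fix this state.

Choose one point of $\Gamma(z^*)$ with risk at most $\rho$, and assign it level $0$. Assign to each other point that carries a type the lowest level among the types it carries. Ignore the remaining points. A point of level $i$ satisfies
\[
V\le8\sigma\beta_i=M\beta_{i+1}/6 .
\]
Indeed, $V\le\sigma\alpha$ if $i=0$, and $V\le4\sigma G\le8\sigma\beta_i$ otherwise.

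Let $S$ be the set of types carried by this point. Lemma~\ref{lemma:instance}b gives $V\ge\frac12\min\{1,b(S)\}$. If $i\le L-1$ or $B\le2$, then $M\beta_{i+1}/3<1$, and therefore
\begin{equation}
\label{eq:capacity}
b(S)\le M\beta_{i+1}/3 .
\end{equation}

\emph{Step 3: counting.}
If $B\le2$, then \eqref{eq:capacity} shows that each point carries at most $2M/3$ types. Hence $L$ points cannot carry all $ML$ types.

Suppose that $B>2$. Let $D\subset\{1,\dots,L\}$ be the set of levels assigned to no point. Choose one representative point at each of the other $L+1-|D|$ levels in $\{0,\dots,L\}$. There are at most $L$ points, so $|D|\ge1$ and at most $|D|-1$ points are not representatives.

A type whose level $m$ belongs to $D$ can be carried only by points of level less than $m$. By \eqref{eq:capacity}, the representatives together carry at most
\[
\frac M3\sum_{i<m}B^{i+1-m}<\frac{2M}3
\]
types of level $m$. Each other point carries at most $M/3$ types of level higher than its own. Counting the types with levels in $D$ gives
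\[
M|D|\le\frac{2M}3|D|+\frac M3(|D|-1)<M|D| ,
\]
a contradiction. \qed
\end{proof}

\begin{proof}{(Theorem \ref{theo:lower}b).}
\emph{Step 1: the instance.}
Let $M:=\lfloor(d-1)/\ell\rfloor\ge1$, so that $d-L+1\le M\ell\le d-1$. Take $M$ types at each level $1,\dots,\ell$, and one type at level $L$. Let $\Z$ be the simplex with coordinates indexed by $\{0\}\cup I$; its dimension is $M\ell+1\le d$. Put
\[
y=y(z):=\max\{0,1-2z_0\},\qquad c_j(z):=2|I|z_j,\qquad\gamma:=\frac{\tau^2\alpha}{2|I|},
\]
and
\[
\lambda:=\frac{(1+\tau)^2}{1-\tau},\qquad\rho:=\frac{R(M\ell)}{\lambda(1+2\tau)},\qquad s:=\frac\rho\alpha .
\]
Define continuous functions of the state by $\beta_0:=\alpha$ and
\[
\beta_1:=\frac{\lambda(1-y+\tau)\rho}{M},\qquad\beta_{i+1}:=\frac{\lambda(y+\tau)s}{M}\,\beta_i\quad(1\le i\le\ell).
\]
A type of level $i\le\ell$ has $b_j=\beta_i$, and the type of level $L$ has $b_j=1$.

The arithmetic--geometric mean inequality gives
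\[
(1-y+\tau)(y+\tau)^\ell\le\ell^\ell\Big(\frac{1+2\tau}{L}\Big)^L .
\]
Since $R(M\ell)^L=L^L(M\alpha/\ell)^\ell$, it follows that
\begin{equation}
\label{eq:top}
M\beta_L=\frac{\lambda^L(1-y+\tau)(y+\tau)^\ell\rho^L}{(M\alpha)^\ell}\le1 .
\end{equation}
Every ratio $\beta_{i+1}/\beta_i$ is at least $B:=\tau s/M$. This number equals $(M\alpha)^{-1/L}$ times a positive constant depending only on $L$ and $\tau$. Choose $c$ so that $d\alpha\le c$ implies $B\ge2L/\tau$. Then
\begin{equation}
\label{eq:separation}
\alpha/\beta_i\le\tau,\qquad M\beta_i\le1/B\le\tau/(1+\tau)\qquad(1\le i\le\ell).
\end{equation}
In particular, all $b_j$ lie in $[\alpha,1]$. Where $y>0$, some $c_j$ is at least $1$, and so $v(z)\le-\alpha$.

Suppose, for a contradiction, that at every state some measure on $\Gamma(z)$ has cost at most $v(z)+\tau\alpha$ and risk at most $(1-2\tau)\rho$. Ruling this out proves the theorem, because $R(M\ell)\ge R(d-L+1)$.

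\emph{Step 2: using $ys$ as a multiplier.}
Where $y>0$, the assumed measure has reward at least $(1-\tau)\alpha$. Thus, at every state, its average of $V-ysG$ is at most
\[
(1-2\tau)\rho-y(1-\tau)\rho\le(1-y-\tau)\rho .
\]
There is therefore a point of $\Gamma(z)$ with
\begin{equation}
\label{eq:efficient}
V\le(1-y-\tau)\rho+ysG .
\end{equation}
A point satisfying \eqref{eq:efficient} carries the label $0$ if $G\le\tau\alpha/2$. It carries the type $j$ if $u_j\ge\gamma$ and $b_j\ge(1-\tau)G$. By Lemma~\ref{lemma:instance}c, it carries $0$ or some type.

The corresponding sets of states $C_0$ and $C_j$ are closed and cover $\Z$, and $C_j\subset\{z_j>0\}$. If $z_0=0$, then $y=1$, and a point carrying $0$ would have $V\le-\tau\rho/2<0$. Hence $C_0\subset\{z_0>0\}$. The KKM lemma yields a state at which $0$ and all types are carried. Fix this state.

Regard the label $0$ as having level $0$, and assign to each carrying point the lowest level that it carries. By \eqref{eq:efficient}, a point of level $0$ has $V\le(1-y)\rho$. By \eqref{eq:efficient} and \eqref{eq:separation}, a point of level $1\le i\le\ell$ has
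\[
V\le\rho+\frac{ys\beta_i}{1-\tau}\le\frac{(y+\tau)s\beta_i}{1-\tau}.
\]
In both cases,
\begin{equation}
\label{eq:capacity2}
V\le\frac{M\beta_{i+1}}{(1+\tau)^2}\qquad(0\le i\le\ell).
\end{equation}

\emph{Step 3: counting.}
Let $n_i$ be the number of points of level $i$. We know that $n_0\ge1$. A point carrying the type of level $L$ has $V=1$ by Lemma~\ref{lemma:instance}b. By \eqref{eq:top} and \eqref{eq:capacity2}, its level cannot be less than $L$. Hence $n_L\ge1$.

A point of level $i\le\ell-1$ has $V\le\tau/(1+\tau)$, by \eqref{eq:separation} and \eqref{eq:capacity2}. The set $S$ of types it carries therefore satisfies
\[
b(S)\le-\log(1-V)\le(1+\tau)V\le\frac{M\beta_{i+1}}{1+\tau}.
\]
Suppose that $n_m=0$ and $n_{m-1}\le1$ for some $1\le m\le\ell$. Then the number of carried types of level $m$ is at most
\[
\frac{M}{1+\tau}\Big(1+\frac LB\Big)<M,
\]
which is impossible. Thus every empty level is immediately preceded by a level with at least two points. It follows that $\sum_{i=0}^Ln_i\ge L+1$, contradicting the length of the list. \qed
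\end{proof}

\subsection{Proof of Theorems \ref{theo:order} and \ref{theo:constant}}
\label{sec:proof_main}

\begin{mylemma}
\label{lemma:gauss}
We have $\hat\rho_L(d,\alpha)\le\rho_L(d,\alpha)\le e\,\hat\rho_L(d,\alpha)$.
\end{mylemma}

\begin{proof}{(Lemma \ref{lemma:gauss}).}
Fix a ball $B_0\subset\X$. For $x\in\X$ and $0<t\le1$, the set $\X$ contains $x+t(B_0-x)$. The probability of $\X$ under $\mathcal{N}(x,t^2\mathrm{Id})$ is therefore bounded below, uniformly in $x$ and $t$. As $t\to0$, the conditioned law concentrates at $x$, uniformly in $x$. Replacing the points of an $(\varepsilon/2)$-optimal policy by such laws changes cost and risk by arbitrarily little. This proves the first inequality.

Conversely, replace each conditioned Gaussian $\nu$ in a policy by its mean $\bar x$. The mean is continuous in the state, and Jensen's inequality shows that the cost does not increase. If $\bar x$ violates the constraint for some $\delta$, then a closed halfspace containing $\bar x$ is disjoint from the closed convex set $\{x:h(z,x,\delta)\le0\}$. The measure $\nu$ is log-concave, and a log-concave probability measure gives mass at least $1/e$ to every closed halfspace containing its mean \cite{LV}. Fubini's theorem now gives $V(z,\bar x)\le e\int V(z,x)\dd\nu$, which proves the second inequality. \qed
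\end{proof}

\begin{proof}{(Theorem \ref{theo:order}).}
The lower bound is Theorem~\ref{theo:lower}a with $\varepsilon=\alpha/2$. For the upper bound, note that $2d+L\le4d$ and $(L/\ell)^\ell\le e$. Theorem~\ref{theo:upper} gives
\begin{align*}
\rho_L(d,\alpha)\le R(4d)&=4^{1-1/L}L^{1/L}\Big(\frac L\ell\Big)^{2\ell/L}\Big(\frac{d\alpha}{L}\Big)^{1-1/L}\\
&\le4\Big(\frac{e^2L}{4}\Big)^{1/L}\Big(\frac{d\alpha}{L}\Big)^{1-1/L}.
\end{align*}
The factor $(e^2L/4)^{1/L}$ is decreasing for $L\ge2$ and is less than $2$ at $L=2$. The Gaussian statement is Lemma~\ref{lemma:gauss}. \qed
\end{proof}

\begin{proof}{(Theorem \ref{theo:constant}).}
For the lower bound, apply Theorem~\ref{theo:lower}b with $\varepsilon=\tau\alpha$ and let $\tau$ be arbitrarily small. For the upper bound, use the second estimate in Theorem~\ref{theo:upper}. For fixed $L$, the ratio $(d+1)\alpha/R(d+L-1)$ is $O((d\alpha)^{1/L})$, which tends to zero. \qed
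\end{proof}

\section{Numerical Example}
\label{sec:numerical}

All numbers in this section are obtained from formulas; no simulation is involved. Take $\alpha=10^{-4}$, $\tau=0.01$ and $\Z=[0,1]$. Use the family of Section~\ref{sec:proof_lower} with two types and
\[
b_1=10^{-2},\quad b_2=1,\quad c_1(z)=3(1-z),\quad c_2(z)=3z,\quad\gamma=\tau^2\alpha/2 .
\]

\emph{Three components.} Let $\theta:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Give weight $\theta(z)\alpha/b_1$ to $e_1$, weight $(1-\theta(z))\alpha$ to $e_2$, and the rest to $0$. Both the reward and the risk equal $\alpha$ at every state. Since $G\le V+2\gamma$, this policy is optimal to within $10^{-8}$.

\emph{Two components.} Suppose that a $2$-point policy earns at least $(1-\tau)\alpha$ at every state and has risk at most $\rho$, where $0<\rho<b_1$. At each state, one of its points satisfies
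\[
G\ge\tau\alpha+(1-2\tau)\alpha V/\rho .
\]
By Lemma~\ref{lemma:instance}c, that point carries a type $j$, in the sense that $u_j\ge\gamma$ and $b_j\ge(1-\tau)G$. Type $2$ cannot be carried at $z=0$, nor type $1$ at $z=1$. Since the interval is connected, both are carried at some state.

At that state, one point has risk at most $\rho<b_1$ and carries neither type. The other carries both, so it has $V=1$ and $G\le b_1/(1-\tau)$. Hence
\[
\rho\ge(1-\tau)(1-2\tau)\frac{\alpha}{b_1}>0.0097 .
\]
Thus every $2$-point policy that retains $99\%$ of the optimal reward has risk at least $97$ times the prescribed level at some state.

For comparison, take $d=4$ and the same $\alpha$. For every instance and every $\varepsilon>0$, Theorem~\ref{theo:upper} gives $\varepsilon$-optimal policies with risk below $4.6\%$, $0.90\%$ and $0.24\%$ for $L=2$, $3$ and $5$, respectively.

\section{Conclusions}
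\label{sec:conclusions}

The two-atom structure of $P_\alpha(z)$ does not carry over to continuous policies, even for convex programs. Under Assumption~\ref{assump:main}, with $2\le L\le d+1$ and $d\alpha\le1$, keeping near-optimal cost with $L$ components requires worst-case risk of order $(d\alpha/L)^{1-1/L}$. Merging local solutions according to \eqref{eq:potential} attains this order. For fixed $L$, it also attains the exact constant for point masses as $d\to\infty$ and $d\alpha\to0$. The following questions remain.
\begin{itemize}
\item For fixed $d$, Theorem~\ref{theo:constant} leaves a gap between $R(d-L+1)$ and $R(d+L-1)$. For Gaussian components, the constant is determined only up to a further factor $e$.
\item The bounds are worst-case over instances and states. Special noise distributions, or a requirement that holds only on average over the initial state, may allow smaller risk.
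\item The construction controls the number of components, but not the number of local programs that must be solved. That number may grow exponentially with $d$.
\end{itemize}

\end{document}
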